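# Greedy Learning under Minimax Optimality Makes Optimally Few Mistakes but Meets No Computable Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szepesvári proved that myopic adaptive real-time dynamic programming eventually takes only optimal actions under the minimax criterion, and asked whether this happens in finite expected time. We strengthen his theorem to an explicit bound on the number of mistakes, and show that in the worst case no learner improves on this bound by more than an absolute constant factor. We also answer his question. With synchronous updates and a fixed tie-breaking order, the time of the last mistake has an exponential tail. If only the current state is updated, its mean can be infinite with three states. On one fixed finite problem, every computable nondecreasing unbounded function of it has infinite mean.

**Keywords.** *reinforcement learning, minimax criterion, mistake bounds, counter machines*

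## 1 Introduction

A learner that evaluates each action by the worst outcome observed so far can only underestimate its worst-case cost. Szepesvári [11] showed that such a learner needs no deliberate exploration. His greedy algorithm, MARTDP, almost surely takes finitely many suboptimal actions, and its estimates converge on the states that it keeps visiting. The theorem does not say how many mistakes are made or when they stop. Whether the expected time until optimality is finite is left open in [11].

Here we determine both. Suppose that there are $m$ state-action pairs, that costs lie in $[0,1]$, and that possible transitions have probability at least $p$, where $p\le 1/2$. We prove that with probability at least $1-\delta$, MARTDP takes

$$O\big((m+\log(1/\delta))\,p^{-d}\big),\qquad d=1+\Big\lfloor \log_{1/\gamma}\frac1{(1-\gamma)\varepsilon}\Big\rfloor,$$

actions that are suboptimal by $\varepsilon$ or more, where $\gamma$ is the discount factor. This holds for every update schedule and tie-breaking rule, and the algorithm knows none of $\varepsilon,\delta,p$. For $d\ge2$ and $m\ge4d$ we prove a matching lower bound for all learners. Exploration therefore saves at most a constant factor in the worst case.

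The time of the last mistake behaves differently. The estimates of the algorithm can simulate a universal computation, so this time obeys no computable tail bound.

Section 2 fixes the model and the algorithm. Section 3 proves the theorems and compares them with earlier work. Section 4 applies them to games.

## 2 Background

A problem $P=(X,A,\mathcal A,T,c)$ has a finite state set $X$, finite nonempty sets $\mathcal A(x)\subseteq A$ of admissible actions, nonempty successor sets $T(x,a)\subseteq X$, and nonnegative costs $c(x,a,y)$. We scale the costs to lie in $[0,1]$. Let $n=|X|$, and let $m\ge n$ be the number of admissible pairs $(x,a)$. Fix $0<\gamma<1$ and put $H=1/(1-\gamma)$. The operator

$$(Gv)(x)=\min_{a\in\mathcal A(x)}\ \max_{y\in T(x,a)}\big(c(x,a,y)+\gamma v(y)\big)$$

is a monotone $\gamma$-contraction in the supremum norm. Its fixed point $v^*$ is the optimal minimax cost, and $0\le v^*\le H$. Put

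$$Q^*(x,a)=\max_{y\in T(x,a)}\big(c(x,a,y)+\gamma v^*(y)\big),\qquad \Delta(x,a)=Q^*(x,a)-v^*(x).$$

We call $\Delta(x,a)$ the *gap*. Taking an action with positive gap is a *mistake*. Let $\Delta_{\min}$ be the least positive gap, or $H$ if there is none.

The algorithm of [11] is given in Table 1. It maintains a model $P_t=(X,A,\mathcal A,T_t,c_t)$, whose operator we denote by $G_t$.

> Start with $T_0\subseteq T$, $0\le c_0\le c$ and $v_0=0$. At time $t=0,1,\dots$:
>
> 1. Observe $x_t$. Form $P_{t+1}$ from $P_t$ by recording the transition $(x_{t-1},a_{t-1},x_t)$ and raising its stored cost to the observed cost, if that is larger. (For $t=0$ put $P_1=P_0$.)
> 2. Choose $F_t\subseteq X$ with $x_t\in F_t$. Put $v_{t+1}=G_{t+1}v_t$ on $F_t$ and $v_{t+1}=v_t$ elsewhere.
> 3. Take an action $a_t$ minimizing $Q_t(x_t,a)=\max_{y\in T_{t+1}(x_t,a)}\big(c_{t+1}(x_t,a,y)+\gamma v_{t+1}(y)\big)$.
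>
> **Table 1.** Myopic adaptive real-time dynamic programming (MARTDP).

We use two conventions, both reflecting that costs are known to be nonnegative: the initial guesses $c_0$ are nonnegative, and a maximum over an empty set is $0$. The sets $F_t$ and the tie-breaking may be randomized and may depend on the history.

For the upper bounds the environment need not be Markovian. We assume only the following, for some $p\in(0,1]$.

**Assumption $(A_p)$.** Always $x_{t+1}\in T(x_t,a_t)$. Each pair $(x,a)$ has a successor $w(x,a)$ attaining the maximum in $Q^*(x,a)$ such that, given the history up to and including $a_t$, we have $x_{t+1}=w(x_t,a_t)$ with probability at least $p$.

Every finite Markovian decision process (MDP) satisfies $(A_p)$ with $p$ equal to its least positive transition probability.

The estimates increase and never exceed $v^*$:

$$0\le v_t\le v_{t+1}\le G_{t+1}v_{t+1}\le v^*. \tag{1}$$

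Indeed, $0\le G_tv\le G_{t+1}v\le Gv$ for $v\ge0$. Suppose that $0\le v_t\le G_{t+1}v_t$ and $v_t\le v^*$, as is true for $t=0$. Then $v_t\le v_{t+1}\le G_{t+1}v_t\le v^*$ and $G_{t+1}v_t\le G_{t+1}v_{t+1}\le G_{t+2}v_{t+1}\le v^*$. This gives (1) and the hypothesis for $t+1$.

We measure the error at time $t$, and count large errors, by

$$e_t=Q^*(x_t,a_t)-Q_t(x_t,a_t),\qquad N(\varepsilon)=\#\{t: e_t\ge\varepsilon\}.$$

Since $Q_t(x_t,a_t)=(G_{t+1}v_{t+1})(x_t)$, (1) gives $\Delta(x_t,a_t)\le e_t\le H$. So $N(\varepsilon)$ bounds the number of actions with gap at least $\varepsilon$, and $N(\Delta_{\min})$ bounds the number of mistakes. For $0<\varepsilon\le H$ put

$$d=d(\varepsilon)=1+\lfloor\log_{1/\gamma}(H/\varepsilon)\rfloor,\qquad f(k)=p^{-1}+\dots+p^{-k}.$$

Thus $\gamma^dH<\varepsilon\le\gamma^{d-1}H$.

## 3 Results

**Theorem 1 (MARTDP Mistake Bound).** *Under $(A_p)$, the following hold for every $0<\varepsilon\le H$.*

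*(i) $E[N(\varepsilon)]\le\min\{(m+2n)f(d),\ (m+2nd+1)f(n)\}$.*

*(ii) If $p\le1/2$ and $0<\delta<1$, then with probability at least $1-\delta$,*
$$N(\varepsilon)\le225\,\big(m+\log(1/\delta)\big)\,p^{-d}.$$

*(iii) $E\big[\sum_{t\ge0}\Delta(x_t,a_t)\big]\le\big((m+1)H+2nH^2\big)f(n)$. If $\gamma<p$, this expectation is also at most $(m+2n)H/(p-\gamma)$.*

*(iv) There are at most $N(\varepsilon)+2n$ times $t$ with $v^*(x_t)-v_t(x_t)\ge\varepsilon$.*

Both conclusions of the convergence theorem of [11] follow. Part (i) with $\varepsilon=\Delta_{\min}$ gives eventual optimality. Parts (i) and (iv), together with (1), give $v_t(x)\to v^*(x)$ almost surely at every state visited infinitely often.

The idea of the proof is that an error of size $u$ leads, with probability at least $p$, to an error of size $u/\gamma$ at the next step. At each scale there are at most $m+2n$ exceptions.

Write $D_t=v^*-v_t$, which is nonincreasing in $t$. Call a time $t$

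- a *hit* if $x_{t+1}=w(x_t,a_t)$;
- *new* if it is the first hit at the pair $(x_t,a_t)$;
- a *$u$-drop* if $e_t<u\le D_t(x_t)$.

There are at most $m$ new times.

**Lemma 2.** *On every trajectory:*

*(a) if $t$ is a hit and is not new, then $D_{t+1}(x_{t+1})\ge e_t/\gamma$;*

*(b) for each $u>0$ there are at most $2n$ $u$-drops.*

*Proof.* (a) The transition $(x_t,a_t,x_{t+1})$ has occurred before, so $P_{t+1}$ contains it with its true cost. It attains the maximum in $Q^*(x_t,a_t)$. Hence
$$Q_t(x_t,a_t)\ge c(x_t,a_t,x_{t+1})+\gamma v_{t+1}(x_{t+1})=Q^*(x_t,a_t)-\gamma D_{t+1}(x_{t+1}).$$

(b) Let $t$ be the first $u$-drop with $x_t=x$. Then $(G_{t+1}v_{t+1})(x)=Q^*(x,a_t)-e_t>v^*(x)-u$. If $t'>t$ is the next visit to $x$, then
$$v_{t'+1}(x)=(G_{t'+1}v_{t'})(x)\ge(G_{t+1}v_{t+1})(x)>v^*(x)-u.$$
So $D_s(x)<u$ for all $s>t'$, and $x$ has at most two $u$-drops. ∎

*Proof of Theorem 1.* Part (iv) follows directly from Lemma 2(b).

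*Step 1: a recursion over scales.* Put $\bar m=m+2n$, and let $S(u)$ be the number of hits $t$ with $e_t\ge u$. For each such hit, Lemma 2(a) shows that $t$ is new, or $t+1$ is a $(u/\gamma)$-drop, or $e_{t+1}\ge u/\gamma$. Therefore
$$S(u)\le\bar m+N(u/\gamma). \tag{2}$$
The error $e_t$ is determined before $x_{t+1}$ is drawn, so $E[S(u)]\ge p\,E[N(u)]$. Put $\varepsilon_j=\varepsilon\gamma^{-j}$. Then $N(\varepsilon_d)=0$ and
$$E[N(\varepsilon_j)]\le\big(\bar m+E[N(\varepsilon_{j+1})]\big)/p.$$
This proves the first bound in (i).

For the next two steps, list the times with $e_t\ge u$ in increasing order. Let $I_k$ indicate whether the $k$th is a hit, with $I_k=1$ if there is no $k$th. Given its predecessors, each $I_k$ equals $1$ with probability at least $p$. So $(I_k)$ can be coupled to dominate independent tosses of a coin with success probability $p$.

*Step 2: concentration.* Put $\Lambda=\log(1/\delta)$. Define $B_d=0$ and, for $0\le j<d$,
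$$\sqrt{pB_j}=\sqrt{B_{j+1}}+\sqrt{\bar m}+\sqrt{2(\Lambda+d-j)}.$$
Suppose that $N(\varepsilon_j)>B_j$ and $N(\varepsilon_{j+1})\le B_{j+1}$. By (2), the first $k=\lceil B_j\rceil$ times with $e_t\ge\varepsilon_j$ include at most $s=B_{j+1}+\bar m$ hits. By the Chernoff bound this has probability at most
$$\exp\Big(-\frac{(pk-s)^2}{2pk}\Big)\le\exp\Big(-\tfrac12\big(\sqrt{pk}-\sqrt s\big)^2\Big)\le\delta e^{-(d-j)}.$$
Summing over $j$, we get $N(\varepsilon)\le B_0$ with probability at least $1-\delta$. Now use $p\le1/2$, $\bar m\le3m$ and $\Lambda+i\le i(m+\Lambda)$:
$$\sqrt{p^dB_0}=\sum_{i=1}^dp^{(i-1)/2}\Big(\sqrt{\bar m}+\sqrt{2(\Lambda+i)}\Big)\le\sqrt{m+\Lambda}\,\sum_{i\ge1}\frac{\sqrt3+\sqrt{2i}}{2^{(i-1)/2}}\le15\sqrt{m+\Lambda}.$$
This proves (ii).

*Step 3: runs of hits.* Mark every time that is new or is an $\varepsilon_j$-drop for some $0\le j<d$. At most $m+2nd$ times are marked. Consider $n$ successive members $t_1<\dots<t_n$ of the list for $u=\varepsilon$, all of them hits. We claim that $[t_1,t_n]$ contains a marked time.

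Suppose not. Put $\ell(z)=\#\{j\ge0:z\ge\varepsilon_j\}$. An unmarked time satisfies $\ell(D_t(x_t))\le\ell(e_t)$. If it is also a hit with $e_t\ge\varepsilon$, then $\ell(e_t)<\ell(D_{t+1}(x_{t+1}))$ by Lemma 2(a). Inductively, $t_{i+1}=t_i+1$ for $i<n$, and $\ell(D_t(x_t))$ strictly increases over the $n+1$ times $t_1,\dots,t_1+n$. Two of these times have the same state, which contradicts the monotonicity of $D_t$.

Hence $I_1,\dots,I_{N(\varepsilon)}$ contains at most $m+2nd$ disjoint runs of $n$ ones. The coin needs on average $f(n)$ tosses to produce one run of $n$ successes, and so $(m+2nd+1)f(n)$ tosses to produce $m+2nd+1$ disjoint runs. This proves the second bound in (i).

*Step 4: the sum of the gaps.* We have $\sum_t\Delta(x_t,a_t)\le\sum_te_t=\int_0^HN(\varepsilon)\,d\varepsilon$. Also $d(\varepsilon)=j$ on an interval of length $\gamma^{j-1}$. Part (iii) follows from (i), because $\sum_{j\ge1}j\gamma^{j-1}=H^2$ and, for $\gamma<p$, $\sum_{j\ge1}\gamma^{j-1}f(j)=H/(p-\gamma)$. ∎

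We next show that (ii) is optimal. The learner may now be any randomized, history-dependent rule, and it may know everything except the transition law.

**Theorem 3 (Lower Bound).** *Let $0<p\le1/2$, $0<\delta\le1/4$, $d=d(\varepsilon)\ge2$ and $m\ge4d$. For every learner there is an MDP with $2d$ states, at most $m$ pairs and all positive transition probabilities at least $p$, on which, with probability at least $\delta$, the learner takes at least*
$$\tfrac1{48}\big(m+\log(1/\delta)\big)p^{-d}$$
*actions with gap at least $\varepsilon$.*

Taking $\delta=1/4$ shows that the first bound in Theorem 1(i) is also optimal up to an absolute constant in this range.

*Proof.* Put $K=\lfloor(m-2d+1)/2\rfloor\ge m/4$. The states are a root, where the process starts, a trap, and two chains of $d-1$ states each.

- The root has one action for each chain, leading to the first state of that chain.
- A chain state other than the last has one action, leading to the next state.
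- The last state of each chain has $K$ *terminal* actions, leading to the trap.
- The trap has one action, leading to itself.

Each action does as described with probability $p$ and otherwise leads to the root. Transitions into the trap cost $1$ and all others cost $0$. There are $2K+2d-1\le m$ pairs. Call this MDP $M_0$. For a terminal action $a$, obtain $M_a$ by making $a$ lead to the root surely.

In $M_a$ the root has optimal cost $0$ and the trap has optimal cost $H$. The root action for the chain not containing $a$ has gap $\gamma^{d-1}H\ge\varepsilon$.

An *excursion* runs from a root action to the next visit to the root, and is almost surely finite. Consider the first $J$ excursions. Let $W$ be the chain chosen more often, with a fixed rule for ties. Call a terminal action *exposed* if it has led to the trap. In $M_0$ the number $Z$ of excursions that reach the trap is binomial with parameters $J$ and $p^d$, and at most $Z$ actions are exposed.

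A history in which $a$ is not exposed is at least as likely in $M_a$ as in $M_0$. If moreover $a$ is not in $W$, then in $M_a$ this history contains at least $J/2$ actions with gap at least $\varepsilon$. Averaging over the $2K$ choices of $a$, some $M_a$ produces $J/2$ such actions with probability at least
$$\frac{E_{M_0}[(K-Z)_+]}{2K}. \tag{3}$$

Take $J=\big\lfloor\frac12p^{-d}\max\{K,\log(1/(2\delta))\}\big\rfloor$. If the maximum is $K$, then $E_{M_0}[Z]\le K/2$ and (3) is at least $1/4$. Otherwise (3) is at least $\frac12(1-p^d)^J\ge\frac12e^{-2Jp^d}\ge\delta$. Finally,
$$J/2\ge\tfrac18p^{-d}\max\{m/4,\tfrac12\log(1/\delta)\}\ge\tfrac1{48}\big(m+\log(1/\delta)\big)p^{-d}.\qquad∎$$

We turn to the open question of [11]. Let $T_{\rm opt}$ be the time of the last mistake, or $0$ if there is none. It is almost surely finite, and it is the least time after which all actions are optimal.

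**Theorem 4 (Time until Optimality).**

*(i) Suppose that $F_t=X$ for all $t$ and that ties are broken by a fixed order. Then for every finite MDP there are $C$ and $\beta<1$ with $\Pr(T_{\rm opt}>t)\le C\beta^t$.*

*Now let $F_t=\{x_t\}$ and $\gamma=1/2$, let all the sets $T_0(x,a)$ be empty, and allow any tie-breaking rule.*

*(ii) There is an MDP with three states for which $E[T_{\rm opt}]=\infty$.*

*(iii) There is a single finite MDP, with rational probabilities and costs in $\{0,\frac12,1\}$, for which $E[\varphi(T_{\rm opt})]=\infty$ for every computable nondecreasing unbounded $\varphi:\mathbb N\to\mathbb N$.*

On the MDP of (iii) the number of mistakes has an exponential tail, by Theorem 1, while even $\log\log(3+T_{\rm opt})$ has infinite mean.

*Proof of (i).* Call $t$ an *event* if $a_t$ is a mistake or the resulting transition changes the model. The number $J$ of events is at most $mn+N(\Delta_{\min})$. It has an exponential tail by Theorem 1(ii). Only finitely many models can occur.

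Between events the model is some fixed $P'$, whose operator is a $\gamma$-contraction with a fixed point $v'$. After $k$ steps, $g_t=v'-v_t$ has norm at most $\gamma^kH$. So after a number of steps depending only on $P'$, the minima and maxima at $v_t$ can be attained only by actions and successors that attain them at $v'$. From then on, such an action $a$ at $x$ has estimated cost $v'(x)-\gamma\min_yg_t(y)$, and
$$g_{t+1}(x)=\gamma\max_a\min_yg_t(y).$$
Here $a$ and $y$ range over those actions and successors, and an empty minimum is read as $0$.

Let $O_t$ be the weak ordering of the numbers $0$ and $g_t(x)$, $x\in X$. Then $O_t$ determines $O_{t+1}$, and $(x_t,O_{t+1})$ determines $a_t$. Thus $(x_t,O_{t+1})$ is a finite homogeneous Markov chain, killed at the next event.

From any state of this chain from which killing is possible, it happens within a bounded time with probability bounded below. A path that is eventually killed visits only such states. Hence the waiting time $W$ for the next event satisfies $\Pr(k\le W<\infty\mid\text{past})\le C_0\beta_0^k$, with constants $C_0$ and $\beta_0<1$ independent of the past.

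Let $W_i$ be the waiting time for the $i$th event, replaced by $0$ if that event never occurs. For small $\theta>0$ we have $E[e^{\theta W_i}\mid W_1,\dots,W_{i-1}]\le2$. Since $T_{\rm opt}\le\sum_{i\le J}W_i$,
$$\Pr(T_{\rm opt}>t)\le\Pr(J>\theta t)+(2/e)^{\theta t}.\qquad∎$$

Parts (ii) and (iii) use the same construction. Let $\Sigma$ be a finite set of actions, each called *safe* or *unsafe*, with at least one safe. The states are a hub $h$, where the process starts and where $\mathcal A(h)=\Sigma$, and a state $z_\sigma$ for each $\sigma\in\Sigma$.

- The only action at $z_\sigma$ leads to $z_\sigma$ at cost $\frac12$ or to $h$ at cost $0$, each with probability $\frac12$.
- A safe $\sigma$ leads to $z_\rho$ with probability $R(\sigma,\rho)>0$, for each $\rho\in\Sigma$. The cost is $\frac12$ if $\rho=\sigma$ and $0$ otherwise.
- An unsafe $\sigma$ leads to $z_\sigma$ at cost $\frac12$ with probability $R(\sigma,\sigma)=\frac12$, and otherwise to $h$ at cost $1$.

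With $\gamma=1/2$ we have $v^*\equiv1$. Safe actions are optimal and unsafe actions have gap $\frac12$.

Given positive integers $K_\sigma$, the *opening* is the following event. At each of the first $|\Sigma|$ visits to the hub, the chosen action $\sigma$ leads to $z_\sigma$, the process loops there exactly $K_\sigma$ times, and it then returns to the hub. Along the opening, an untried hub action has estimated cost $0$ and a tried one has estimated cost at least $\frac12$. So each action is tried once, and under any tie-breaking rule the opening has probability
$$\prod_{\sigma\in\Sigma}R(\sigma,\sigma)\,2^{-K_\sigma-1}. \tag{4}$$

Write the estimate at $z_\sigma$ as $1-2^{-k_\sigma}$. The opening ends with $k_\sigma=K_\sigma$. A transition of cost $0$ contributes at most $\frac12$ to a maximum, so from then on it never changes that maximum. Each further visit to $z_\sigma$ therefore increases $k_\sigma$ by one. Until an unsafe action is taken again, the estimated cost of $\sigma$ at the hub is $1-2^{-k_\sigma-1}$.

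So the process runs in *rounds* $j=0,1,\dots$ of the following form. The learner picks $\sigma_j\in\arg\min_\sigma k_\sigma$. If $\sigma_j$ is safe, an index $\rho$ is drawn from $R(\sigma_j,\cdot)$, and $k_\rho$ increases by an independent geometric variable $\xi\ge1$ with $E[\xi]=2$ and $E[\xi^2]=6$.

Let $\nu$ be the first round with an unsafe choice. If $\nu<\infty$, then $T_{\rm opt}\ge\nu$.

*Proof of (ii).* Take $\Sigma=\{1,2\}$ with only $1$ safe, and $R(1,1)=R(1,2)=\frac12$. Condition on the opening with $K_1=1$ and $K_2=2$. Until round $\nu$, the difference $k_2-k_1$ follows a symmetric nondegenerate random walk started at $1$. This walk almost surely becomes negative, so $\nu<\infty$. Also $\nu$ is at least the first time at which the walk is nonpositive. That time has infinite mean, since otherwise Wald's identity would give the stopped walk mean $1$. ∎

For (iii) we make the rounds simulate a counter machine. We use Minsky's theorem [8] that there is a deterministic two-counter machine for which it is undecidable, given $\omega\in\mathbb N$, whether it halts when started with counters $(\omega,0)$. Fix such a machine, with a non-halting initial state. When it halts on $\omega$, let $s(\omega)$ be its number of steps.

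The variables $k_\sigma$ accumulate noise, so the simulation must tolerate wrong comparisons. The following deterministic lemma provides this.

**Lemma 5.** *There are finitely many integer linear forms $L_i$, $i\in I$, on a space $\mathbb R^l$, integer vectors $b_\sigma$ for $\sigma\in\Sigma=\{-1,1\}^I$, a proper subset $\Sigma_{\rm halt}\subset\Sigma$, and integer vectors $Y^\omega$ computable from $\omega$, such that the following holds for each $C\ge1$ and all $B\ge B_0(C)$.*

*Suppose that the machine halts on $\omega$. Let $Y_0=BY^\omega$ and $Y_{j+1}=Y_j+b_{\sigma_j}$, and let $\nu\le\infty$ be the first $j$ with $\sigma_j\in\Sigma_{\rm halt}$. If*
$$\sigma_j(i)\,L_i(Y_j)\ge-Cj^{2/3}\qquad\text{for all } i\in I \text{ and all finite } j\le\nu, \tag{5}$$
*then $s(\omega)\le\nu<\infty$.*

*Proof.* Store the last counter change and the step number modulo $3$ in the control state. The machine then has the following form.

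- A non-halting control state $q$ tests whether one counter $i(q)\in\{1,2\}$ is zero, and the result determines its successor.
- Entering $q$ adds $\chi_i(q)\in\{-1,0,1\}$ to counter $i$. The counters stay nonnegative.
- The control states form three cyclically ordered layers, and each step leads to the next layer.

Add a dummy counter, numbered $0$, which is always zero, so that $\chi_0=0$. Put $\lambda(q,i)=16\cdot2^{\chi_i(q)}\in\{8,16,32\}$.

*The construction.* The coordinates of $Y$, called *registers*, are $Y(q,i)$ for control states $q$ and $i\in\{0,1,2\}$. A counter value $r_i$ will be represented by $Y(q,i)/Y(q,0)\approx2^{r_i}$. In $Y^\omega$ the registers $0,1,2$ of the initial state equal $4^\omega,8^\omega,4^\omega$, and all others are zero. The forms are:

- all registers $Y(q,i)$;
- one difference $Y(q,0)-Y(q',0)$ for each unordered pair of distinct control states;
- the tests $2Y(q,i)-3Y(q,0)$ for $i=1,2$.

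We say that $\sigma$ *reads* each form as positive or negative. The *leader* of $\sigma$ is the control state that wins all its pairwise comparisons according to $\sigma$. If there is no leader, put $b_\sigma=0$. If the leader is $q$, use the first applicable rule below.

1. *Pull.* If some register $Y(\tilde q,i)$ with $\tilde q$ in the layer preceding $q$ is read as positive, select one by a fixed order that puts the registers with $i=0$ first. The vector $b_\sigma$ subtracts $1$ from it and adds $\lambda(q,i)$ to $Y(q,i)$.
2. *Halt.* If $q$ is halting, put $\sigma\in\Sigma_{\rm halt}$ and $b_\sigma=0$.
3. *Push.* Let $q'$ be the successor of $q$ for a nonzero counter if $2Y(q,i(q))-3Y(q,0)$ is read as positive, and its successor for a zero counter otherwise. The vector $b_\sigma$ subtracts $1$ from $Y(q,0)$ and adds $16$ to $Y(q',0)$.

*The invariant.* Let $q_s$ and $r_i(s)$ be the control state and counters after $s$ machine steps. Put
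$$U_s=16^s4^\omega B,\qquad V_s=2^{\omega+s}U_s,\qquad\eta_s=C(8V_s)^{2/3}+1.$$
Then $2^{r_i(s)}U_s\le V_s$ and, for $B\ge1$,
$$\eta_s/U_s\le5CB^{-1/3}2^{-2s/3}. \tag{6}$$
By (5), in rounds $j\le8V_s$ a form read as positive is at least $1-\eta_s$, and a form read as negative is at most $\eta_s-1$.

Put $\tau_0=0$. Let $\tau_{s+1}$ be the first round from $\tau_s$ on in which $q_{s+1}$ is the leader and rule 1 does not apply. We prove by induction on $s\le s(\omega)$ that $s\le\tau_s\le\min\{V_s,\nu\}$, that all registers of $Y_{\tau_s}$ not belonging to $q_s$ lie in $[-\eta_s,\eta_s]$, and that
$$\Big|\frac{Y_{\tau_s}(q_s,i)}{2^{r_i(s)}U_s}-1\Big|\le C_1\sum_{k<s}\frac{\eta_k}{U_k},\qquad i=0,1,2. \tag{7}$$
The constant $C_1$ and all constants in $O(\cdot)$ below depend only on the machine. By (6) we can choose $B_0(C)$ so that, for all $s$ and $\omega$, the right side of (7) is at most $0.01$ and every term $O(\eta_s)$ below is at most $0.01U_s$ in absolute value. The case $s=0$ is immediate.

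*The induction step.* Let $s<s(\omega)$. Write $q=q_s$ and $q'=q_{s+1}$, and omit $s$ from $U,V,\eta,r_i$. Call a round *regular* if it is a pull with leader $q$ or $q'$, or a push from $q$ to $q'$. Suppose that $\tau_s\le j\le8V$ and that all rounds in $[\tau_s,j)$ are regular. We show that round $j$ is regular or $j=\tau_{s+1}$.

In regular rounds, registers belonging to neither $q$ nor $q'$ never increase, and they decrease only when read as positive. So they stay in $[-\eta,\eta]$, and only $O(\eta)$ rounds decrease one of them. Call those rounds *stray*. Every other regular round subtracts $1$ from some $Y(q,i)$ and adds $\lambda(q',i)$ to $Y(q',i)$. Hence
$$Y_j(q,i)+\frac{Y_j(q',i)}{\lambda(q',i)}=Y_{\tau_s}(q,i)+O(\eta)\in[0.98,1.02]\cdot2^{r_i}U. \tag{8}$$
The registers of $q'$ never decrease in regular rounds, so they are at least $-\eta$.

Let $\hat q$ be the winner, according to $\sigma_j$, of the comparison between $q$ and $q'$. By (8) with $i=0$,
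$$Y_j(\hat q,0)\ge\tfrac{16}{17}\cdot0.98\,U-\eta\ge0.9\,U.$$
So $\hat q$ also wins against all other control states, and it is the leader. If $\hat q=q'$, then round $j$ is a regular pull or $j=\tau_{s+1}$.

Suppose that $\hat q=q$. We must check that a push goes to $q'$. By (8), $0.9U\le Y_j(q,0)\le1.03U$. No round in $[\tau_s,j)$ has pulled from $Y(q,1)$ or $Y(q,2)$. Indeed, in such a round $Y(q,0)$ would have been read as negative, and so would have been at most $\eta$. Only stray rounds raise it, so it would still be $O(\eta)$.

Therefore $Y_j(q,i)\in[0.98,1.02]\cdot2^{r_i}U$ for $i=1,2$. The test $2Y_j(q,i)-3Y_j(q,0)$ is then below $-U/2$ if $r_i=0$ and above $U/2$ if $r_i\ge1$. It is read correctly, and round $j$ is regular.

Next we bound the number of regular rounds. The registers of $q$ stay at least $-\eta$, because a pull requires a positive reading and a push requires $Y(q,0)\ge0.9U$. Their sum starts at most $3.03V$. It falls by one in each non-stray round and gains $O(\eta)$ in total from stray rounds. So there are at most $4V$ consecutive regular rounds, and $\tau_{s+1}\le5V\le V_{s+1}$.

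Regular rounds do not halt, so $\tau_{s+1}\le\nu$. Also $\tau_{s+1}>\tau_s$, because $Y_{\tau_s}(q',0)\le\eta<0.9U$.

In round $\tau_{s+1}$ all registers of $q$ are read as negative. Thus all registers not belonging to $q'$ lie in $[-\eta,\eta]\subseteq[-\eta_{s+1},\eta_{s+1}]$. By (8),
$$Y_{\tau_{s+1}}(q',i)=\lambda(q',i)\big(Y_{\tau_s}(q,i)+O(\eta)\big).$$
Dividing by $2^{r_i(s+1)}U_{s+1}=\lambda(q',i)2^{r_i}U$ gives (7) for $s+1$. This completes the induction.

Rule 2 applies in round $\tau_{s(\omega)}$. So $\nu=\tau_{s(\omega)}$, which is finite and at least $s(\omega)$. ∎

*Proof of Theorem 4(iii).* Use the hub construction with the set $\Sigma$ of Lemma 5, and let the unsafe actions be those in $\Sigma_{\rm halt}$. Put $\Phi_\rho=\sum_{i\in I}\rho(i)L_i$, so that $\sum_{\rho\in\Sigma}\Phi_\rho=0$. For safe $\sigma$ define
$$R(\sigma,\rho)=\frac1{|\Sigma|}-\frac\alpha2\,\Phi_\rho(b_\sigma),$$
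where $1/\alpha$ is an integer large enough to make all entries positive. The rows sum to one. This MDP does not depend on $\omega$ or $\varphi$.

Choose $C'\ge1$ with $12|\Sigma|\sum_{r\ge0}2^{-r/3}\le C'^2/2$, and put $C=C'/\alpha$. Fix an integer multiple $B\ge B_0(C)$ of $1/\alpha$. Given $\omega$, put $Y_0=BY^\omega$. Condition on the opening with
$$K_\rho=K-\alpha\Phi_\rho(Y_0),\qquad K=1+\alpha\max_\rho\Phi_\rho(Y_0).$$
These are positive integers. By (4), the probability $\pi(\omega)$ of this opening is a positive rational computable from $\omega$.

Define $Y_{j+1}=Y_j+b_{\sigma_j}$ from the learner's choices, and let $k_\rho(j)$ be the value of $k_\rho$ at the start of round $j$. In a safe round the expected increment of $k_\rho$ is $2R(\sigma_j,\rho)$. Hence
$$M_\rho(j)=k_\rho(j)-K-\frac{2j}{|\Sigma|}+\alpha\Phi_\rho(Y_j),$$
stopped at $\nu$, is a martingale. It starts at zero, and its increments have conditional variance at most $6$. Kolmogorov's maximal inequality for martingales gives
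$$\Pr\Big(\max_{j\le2^{r+1}}|M_\rho(j)|>C'2^{2r/3}\Big)\le12\cdot2^{-r/3}/C'^2.$$
Summing over $r$ and $\rho$, with probability at least $\frac12$ we have $|M_\rho(j)|\le C'j^{2/3}$ for all $\rho$ and $j$.

Work on this event, let $j\le\nu$, and let $\rho$ be $\sigma_j$ with coordinate $i$ reversed. Greediness gives $k_{\sigma_j}(j)\le k_\rho(j)$, that is,
$$2\alpha\,\sigma_j(i)L_i(Y_j)\ge M_{\sigma_j}(j)-M_\rho(j)\ge-2C'j^{2/3}.$$
This is (5). By Lemma 5, whenever the machine halts on $\omega$,
$$\Pr\big(T_{\rm opt}\ge s(\omega)\big)\ge\pi(\omega)/2.$$

Suppose that $E[\varphi(T_{\rm opt})]\le\Gamma$ for some integer $\Gamma$. Then $\varphi(s(\omega))\le2\Gamma/\pi(\omega)$ for every halting input. Given $\omega$, compute a $t$ with $\varphi(t)>2\Gamma/\pi(\omega)$ and run the machine for $t$ steps. This decides whether it halts, a contradiction. ∎

We close the section by relating these results to earlier work. Real-time dynamic programming is due to Barto, Bradtke and Singh [1] and extends Korf's LRTA* [7]. Reinforcement learning under the minimax criterion was studied by Heger [6]. For the expected cost criterion, finite-sample guarantees for greedy one-step planning were given by Strehl, Li and Littman [10] and by Efroni et al. [4]. Lemma 2(b) follows these analyses in charging errors to monotone changes of optimistic estimates.

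The closest quantitative results for the minimax criterion are those of Du, Wang and Huang [3] and of Deng, Khan and Zou [2]. The former prove upper and lower regret bounds, independent of the number of episodes, for finite-horizon problems with resets. Their algorithm solves its model in every episode. The chains in Theorem 3 are modelled on their hard-to-reach states. The latter obtain sample complexity $\tilde\Theta(m/p)$ for discounted problems when any pair can be sampled at will. Theorems 1 and 3 concern a single trajectory, with no resets and no simulator, and one backup per step suffices for the upper bound. They show that the optimal number of $\varepsilon$-mistakes is then $\Theta(mp^{-d})$, with no logarithmic gap.

To our knowledge, the question settled by Theorem 4 has not been answered before. Embedding counter machines in random walks is an idea of Gamarnik [5]. Making the errors of a noisy universal computation summable is known from chemical reaction networks [9]. Lemma 5 adapts these ideas to a process whose only control is the choice of the smallest of several noisy counts.

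## 4 Consequences for repeated games

Consider a deterministic two-player zero-sum game with alternating moves. As shown in [11], a move of the minimizer together with the reply is one step of a minimax problem, whose discount factor $\gamma$ is the square of that of the game. Assume that the cost of each such pair of moves lies in $[0,1]$.

Fix a best reply to each move of the minimizer. Suppose that the maximizer plays it with conditional probability at least $p$ and otherwise behaves arbitrarily. In particular, the maximizer may be learning too, or may inspect the minimizer's estimates.

Theorem 1 applies, with a hit defined as a play of the fixed reply. Other replies may reveal less than the full cost of a transition, but this does not affect the proof. It uses only that the model increases, that it stays below the true model, and that a hit records its transition at full cost.

Against an opponent who always plays the fixed best reply, (2) holds with $S=N$. Then MARTDP surely makes at most $(m+2n)\,d(\Delta_{\min})$ mistakes. If $p>\gamma$, the expected sum of its gaps over the entire infinite play is at most $(m+2n)H/(p-\gamma)$.

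A weaker opponent reveals less about worst-case costs. For $p\le1/2$, Theorem 3 shows that any learner can be forced to make order $mp^{-d}\ge m(H/\varepsilon)^{\log p/\log\gamma}$ moves with gap at least $\varepsilon$. An MDP is a game against a stationary randomized opponent, so Theorem 4(iii) also gives a fixed game and a fixed opponent for which the time of the last mistake has no computable tail bound.

The lower bound leaves two cases undecided. It does not cover $1/2<p\le1$. It also needs $2d$ states, so when $n$ is fixed and $\varepsilon$ is very small, our results place the worst-case exponent of $1/p$ only between $\lfloor n/2\rfloor$ and $n$.
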